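# PAC Exploration With and Without a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Median-PAC algorithm of Pazis, Parr and How reaches a prescribed accuracy $\epsilon$ when it is tuned with a bound $\sigma^2$ on the variance of every Bellman backup. We remove this requirement for finite discounted MDPs whose policy values lie in a known range $[0,Q_{\max}]$. Our first algorithm receives no tail information, and with high probability its total cost of exploration is finite whenever rewards have a mean. If the variance happens to be finite, the cost is nearly linear in $\sigma^2$, times $e^{Q_{\max}/\epsilon}$ and polynomial factors. We prove that the exponential factor, including the constant in its exponent, is unavoidable in the worst case.

Our second algorithm shows that much less than a uniform variance bound restores polynomial cost. If rewards are at least $-Q_{\max}$, it suffices to know a bound $v$ on the return variance of one near-optimal policy. The cost is then $\tilde O\big((v/\epsilon+Q_{\max})|S||A|/(1-\gamma)\big)$, which is optimal up to logarithms when $\epsilon\le Q_{\max}/224$. Given a known $p$-th moment bound with $1<p\le2$, the same algorithm handles rewards that are unbounded in both directions.

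## 1 Introduction

PAC exploration bounds that depend on the noise in an MDP can be far smaller than bounds that depend only on its range of values. Pazis, Parr and How [1] gave a bound of this kind for Median-PAC. At accuracy $\epsilon$, its total cost of exploration is

$$
\tilde O\left(\left(\frac{\sigma^2}{\epsilon(1-\gamma)^2}+\frac{Q_{\max}}{1-\gamma}\right)|S||A|\right). \tag{1}
$$

Here $\sigma^2$ bounds the backup variance at every state-action, for every value function the algorithm produces. This number must be finite, and it is needed to choose the sample size. If it is underestimated, their guarantee acquires an error term that never vanishes.

We ask how much of this assumption is necessary. For finite cost, none of it is (Theorem 5.2). The worst-case price of dropping it is $e^{Q_{\max}/\epsilon}$, up to polynomial and logarithmic factors (Theorem 5.3).

For polynomial cost, the learner needs only a scale that covers the lower tails of the rewards and the noise of a single good policy (Theorem 5.6). It need not know which policy this is. When rewards are at least $-Q_{\max}$ and some optimal policy is known to have a deterministic return, the $1/\epsilon$ dependence in (1) becomes polylogarithmic, however noisy the other actions are.

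## 2 Background, notation, and definitions

The MDP has finite state and action sets $S,A$ and discount $\gamma\in[0,1)$. Put $N=|S||A|$ and $H=1/(1-\gamma)$. Playing the pair $x=(s,a)$ produces a reward and next state $(r,s')\sim P_x$, with $E|r|<\infty$. We write $P_xY$ for the expectation of $Y(r,s')$.

As in [1], we assume throughout that $0\le Q^\pi\le Q_{\max}$ for every policy $\pi$, and that $Q_{\max}$ is known. The learner follows one trajectory, with no resets. Let $\mathcal F_t$ contain its observations and coin flips up to the arrival at $s_t$. Its value at that time is $\tilde V_t=E[\sum_{j\ge0}\gamma^jr_{t+j}\mid\mathcal F_t]$.

**Definition 2.1** ([1, 2]). The *total cost of exploration* (TCE) at accuracy $\epsilon$ is $\sum_{t\ge0}(V^*(s_t)-\tilde V_t-\epsilon)_+$.

The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. The notation $\tilde O$ also hides powers of logarithms of the parameters, including the inverse of the failure probability $\delta\in(0,1/2]$.

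## 3 The median and the minimum of means

Suppose each of $m$ independent group means is within $\alpha$ of the true mean with probability at least $4/5$. By Hoeffding's inequality, so is their median, except with probability $e^{-9m/50}$.

We also use a one-sided estimator, following [4, 5]. Deal a list $u$ of samples in rotation into $k_m$ groups. For a function $Y\ge0$, set

$$
G(Y,u)=\min_{\text{groups }g}\frac{1}{|g|+1}\sum_{(r,s')\in g}Y(r,s').
$$

Feige's inequality [3] says that $n$ independent nonnegative variables with means at most $1$ have sum less than $n+1$ with probability at least $1/13$. Thus, for i.i.d. samples, $G(Y,u)\le EY$ except with probability $e^{-k_m/13}$.

## 4 Two exploration algorithms

### 4.1 Burst-PAC

Rescale so that $Q_{\max}=1$. For $\epsilon\in(0,1]$, put

$$
\lambda=\frac{\epsilon}{1+\epsilon},\qquad \alpha=\frac{\epsilon^2}{28H^2},\qquad m_n=\lceil6\ln(8Nn^2/\delta)\rceil .
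$$

For a pair with $n=n(x)\ge1$ samples, let $\hat P_x$ be its empirical next-state law. Let $\hat r(x)$ be the median of $m_n$ reward means, taken over disjoint groups of size $\lfloor n/m_n\rfloor$, or $0$ if $n<m_n$. For $j\ge0$, let $Q^j$ be the fixed point of

$$
Q^j(x)=\begin{cases}1,&n(x)<2^j,\\ \operatorname{clip}_{[0,1]}\big(\hat r(x)+\gamma\hat P_xV^j\big),&\text{otherwise,}\end{cases}
\qquad V^j(s)=\max_aQ^j(s,a). \tag{2}
$$

This is R-max [6] with threshold $2^j$. Define $\operatorname{gap}(s,a)=V^0(s)-Q^0(s,a)$.

**Algorithm 1 (Burst-PAC).** Start with no active burst. At each step:

1. With probability $\alpha$, start a new *burst*, replacing any active one. Draw its level $j\ge0$ with probability $1/((j+1)(j+2))$.
2. If a burst of level $j$ is active, let $x$ be greedy for $Q^j$ at the current state. Play $x$ with probability $e^{-\operatorname{gap}(x)/\lambda}$. Otherwise abort the burst.
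3. If no burst is now active, play greedily for $Q^0$.

The abort rule is memoryless. At any point in a burst, its expected remaining estimated loss is at most $\lambda$. Exploration can therefore continue forever within the tolerance $\epsilon$.

### 4.2 Min-PAC

The inputs are a scale $B\ge2Q_{\max}$ and a precision $\eta\le1/16$, with $1/\eta$ a power of two. Rescale so that $B=1$. Put

$$
\iota=\left\lceil12\ln\frac{N}{\eta\delta}\right\rceil,\qquad k_m=13\iota,\qquad k=k_m/\eta^2,\qquad K=2\ln(1/\eta).
$$

Let $L$ be the least integer with $2^L>N/\eta$. Write $\bar r=\operatorname{clip}_{[-1,1]}(r)$, and define a soft minimum with $1$ by

$$
\operatorname{cap}(y)=-\tfrac1K\ln(e^{-Ky}+e^{-K}),\qquad \operatorname{cap}(\infty)=1.
$$

The algorithm keeps a table $Q$ and a counter $i$ of the changes made to it. Let $V_i=\max_aQ(\cdot,a)$ after $i$ changes, and put

$$
X_i(r,s')=e^{-\bar r-\gamma V_i(s')}\in[e^{-2},e],\qquad i_\ell=2^\ell\lfloor i/2^\ell\rfloor\quad(0\le\ell\le L).
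$$

The list $u_\ell(x)$ holds the samples of $x$ collected since the counter reached $i_\ell$, up to the first $k$. We estimate $P_xX_i$ from below by

$$
\hat X(x)=\max_{0\le\ell\le L}\Big\{G(X_{i_\ell},u_\ell(x))+\sum_{j<\ell}G(X_{i_j}-X_{i_{j+1}},u_j(x))\Big\}. \tag{3}
$$

**Algorithm 2 (Min-PAC).** Start with $Q\equiv1$, $i=0$ and empty lists. At each step:

1. Play a greedy pair $x$. Append its sample to each $u_\ell(x)$ that is not full.
2. Round $\max\{0,\operatorname{cap}(-\ln\hat X(x))\}$ up to a multiple of $\eta$.
3. If the result is below $Q(x)$, store it in $Q(x)$, increment $i$, and empty the level-$\ell$ lists of all pairs for every $\ell$ with $2^\ell\mid i$.

The exponential backup penalizes noisy actions. In the analysis, this penalty pays for their estimation error, so that only the comparator's noise remains in the bound.

## 5 Analysis

We state the results here and prove them in the appendices.

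**Definition 5.1.** Let $k_*$ be the least positive integer such that, for every pair and every $n\ge k_*$, the average of $n$ rewards is within $\alpha$ of its mean with probability at least $4/5$.

The weak law of large numbers makes $k_*$ finite. If reward variances are at most $\sigma^2$, then $k_*\le1+5\sigma^2/\alpha^2$. A bound $\sigma^2$ on the backup variances of any one $V:S\to[0,1]$ gives reward variances at most $2\sigma^2+1$.

**Theorem 5.2.** Let $Q_{\max}=1$ and $0<\epsilon\le1$. With probability at least $1-\delta$, the TCE of Burst-PAC at accuracy $\epsilon$ is

$$
\tilde O\left(e^{1/\epsilon}\,\frac{|S||A|}{\epsilon(1-\gamma)^3}\Big(k_*+\frac{|S|}{\alpha^2}\Big)\right).
$$

The algorithm uses no information about $k_*$.

The exponential factor is necessary.

**Theorem 5.3.** Let $Q_{\max}=1$, $0<\epsilon\le1/20$ and $n=\lceil\epsilon^{-2}\rceil$. There are MDPs $M_0$ and $M_\sigma$ ($\sigma\ge1$) with $n+1$ states, two actions, $H=n/\epsilon$ and nonnegative rewards, such that:

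- Rewards in $M_0$ are deterministic. In $M_\sigma$, every backup of every $V:S\to[0,1]$ has variance at most $\sigma^2$.
- Suppose an algorithm has TCE at most $\Gamma$ on $M_0$ with probability at least $0.9$. Then, whenever $\sigma^2\ge20(1+\Gamma)/\epsilon^2$, its TCE on $M_\sigma$ is at least $c\,\epsilon^3e^{1/\epsilon}\sigma^2$ with probability at least $0.6$. Both costs are at accuracy $\epsilon$.

We now turn to learners that are given a scale.

**Definition 5.4.** For a deterministic stationary policy $\pi$, let $\xi_j=r_j+\gamma V^\pi(s_{j+1})-V^\pi(s_j)$. In the original units, define

$$
R_B^\pi(s)=E^\pi_s\sum_{j\ge0}\gamma^j\min\{\xi_j^2/B,|\xi_j|\},\qquad \beta_B=\max_xP_x(-r-B)_+ .
$$

**Lemma 5.5.** Min-PAC can be run with $O(N\iota^2)$ stored numbers and $O(|A|+\iota^2)$ operations per step.

**Theorem 5.6.** Let $B\ge2Q_{\max}$. With probability at least $1-\delta$, Min-PAC satisfies, for all $t$ and all deterministic stationary $\pi$,

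$$
V^\pi(s_t)-\tilde V_t\le20R^\pi_B(s_t)+\frac{\beta_B+C\iota^2\eta B}{1-\gamma}+\epsilon_e(t),
$$

where $\epsilon_e(t)\ge0$ and

$$
\sum_{t\ge0}\epsilon_e(t)\le C\iota^{15}\frac{B|S||A|}{1-\gamma}.
$$

**Corollary 5.7.** With $B,\eta$ chosen from the stated parameters, the following bounds on the TCE of Min-PAC at accuracy $\epsilon$ hold with probability at least $1-\delta$.

(a) Suppose rewards are at least $-Q_{\max}$, and some deterministic stationary $\pi$ has $V^\pi\ge V^*-\epsilon/3$ and return variance at most $v$ from every state. The TCE is

$$
\tilde O\left(\Big(\frac v\epsilon+Q_{\max}\Big)\frac{|S||A|}{1-\gamma}\right).
$$

(b) Fix $p\in(1,2]$, and suppose $P_x|r+\gamma V^*(s')-Q^*(x)|^p\le\sigma^p$ for all $x$. The TCE is

$$
\tilde O\left(\Big(\Big(\frac{\sigma^p}{\epsilon(1-\gamma)}\Big)^{1/(p-1)}+Q_{\max}\Big)\frac{|S||A|}{1-\gamma}\right).
$$

**Theorem 5.8.** Let $|A|\ge2$, $Q_{\max}\ge224\epsilon$ and $v\ge0$. For every algorithm, there is an MDP satisfying the hypotheses of Corollary 5.7(a) on which, with probability at least $1/14$, the TCE is at least $c(v/\epsilon+Q_{\max})|S||A|/(1-\gamma)$.

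## 6 Discussion

**Comparison with Median-PAC.** At $p=2$, Corollary 5.7(b) is the bound (1), with $\sigma$ measured at $V^*$ alone. In [1] it is measured over the algorithm's iterates, so the two parameters are not formally ordered. Part (a) replaces $\sigma^2/(1-\gamma)$ by the return variance of one policy. For an optimal policy this is no larger, and it can be zero while $\sigma$ is infinite. Theorem 5.2 dispenses with $\sigma$ altogether.

**Other bounds.** For rewards in $[0,1]$, Lattimore and Hutter [10] give a lower bound of order $NH^3/\epsilon^2$ on the number of suboptimal steps. Zhang, Zhou and Ji [11] match it up to logarithms for sufficiently small $\epsilon$. Variance-dependent regret bounds appear in [12, 5] for episodic problems and in Zamir, Zurek and Chen [13] for infinite-horizon problems. Their variance measures include suboptimal actions, and the additive term in [13] can be quadratic in $|S|$. Those algorithms need no variance input, but Theorem 5.3 shows that polynomial TCE without tail information is impossible once rewards are unbounded.

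Zhuang and Sui [14] study regret with heavy-tailed rewards under moment bounds. In bandits, dependence on the best arm's variance appears in Wei and Luo [15], and limits on adapting to unknown moments appear in Genalti et al. [16].

**Borrowed ideas.** Optimism through a minimum or low quantile of batch means is from [4, 5]. Exponential backups are from risk-sensitive control [8, 9]. Chen, Lu and Zhang [7] use dyadic value snapshots, and a supersolution property to control their variance, with a generative model. Our online setting does not let us choose sample sizes. Lemmas 8.5–8.7 address this difficulty.

**Limitations.** The two upper bounds are for different algorithms. We have not optimized the polynomial factors in Theorem 5.2 or the logarithmic factors in Theorem 5.6.

## 7 Appendix A: Analysis without a variance bound

Both upper bounds use the following form of Khas'minskii's moment argument.

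**Lemma 7.1.** Let $c_t\ge0$ be random variables with $\sum_tc_t\le\Gamma$ almost surely, for a constant $\Gamma$. Put $z_t=E[\sum_{j\ge0}\gamma^jc_{t+j}\mid\mathcal F_t]$. With probability at least $1-\delta/2$, $\sum_tz_t\le2H\Gamma\ln(4/\delta)$.

*Proof.* For every $t$, $E[\sum_{u\ge t}z_u\mid\mathcal F_t]\le H\Gamma$. Summing out the largest index repeatedly gives

$$
E\Big(\sum_tz_t\Big)^n\le n!\,E\sum_{t_1\le\dots\le t_n}z_{t_1}\cdots z_{t_n}\le n!\,(H\Gamma)^n.
$$

Hence $E\exp(\sum_tz_t/(2H\Gamma))\le2$. Apply Markov's inequality. ∎

### Proof of Theorem 5.2

Let $j_*\ge0$ be the least integer such that every $n\ge2^{j_*}$ satisfies $n\ge m_nk_*+2(|S|+m_n)/\alpha^2$. Then $2^{j_*}=\tilde O(k_*+|S|/\alpha^2)$. Call a pair *mature* if $n(x)\ge2^{j_*}$, and *raw* otherwise.

At a mature sample size $n$, the reward estimate errs by more than $\alpha$ with probability at most $e^{-9m_n/50}$. The transition estimate errs by more than $\alpha$ in $\ell_1$ with probability at most $2^{|S|}e^{-n\alpha^2/2}$, by Hoeffding's inequality over subsets of $S$. Both probabilities are at most $\delta/(8Nn^2)$. Let $\tau$ be the first step that begins with such an error at a mature pair. Then $\Pr(\tau<\infty)\le\delta/2$.

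Set $c_u=1$ if step $u$ plays a raw pair or $u+1=\tau$, and $c_u=0$ otherwise. Then $\sum_uc_u\le N2^{j_*}+1$. Fix $t<\tau$, and let $T$ be the first $u\ge t$ with $c_u=1$. With $z_t$ as in Lemma 7.1, $E[\gamma^{T-t}\mid\mathcal F_t]\le z_t$.

Define $Q^+$ and $Q^-$ by (2) at levels $j_*$ and $0$, respectively, but with the true rewards and transitions at mature pairs. These functions do not change during steps $t,\dots,T$. By contraction, throughout those steps,

$$
\|Q^+-Q^{j_*}\|_\infty,\ \|Q^--Q^0\|_\infty\le\zeta:=2\alpha H.
$$

By monotonicity, $Q^+\ge Q^*$ and $Q^+\ge Q^-$. Let $V^\pm=\max_aQ^\pm$ and $W=V^+-V^-\in[0,1]$.

*Step 1: the learner nearly earns $V^-$.* Put $D_u=(V^-(s_u)-\tilde V_u)_+\le1$. If a mature pair $x_u$ is played at a step $u\in[t,T]$, then

$$
V^-(s_u)\le\operatorname{gap}(x_u)+2\zeta+\max\{0,P_{x_u}(r+\gamma V^-)\}.
$$

The learner's expected return given this action is nonnegative. It therefore falls short of $V^-(s_u)$ by at most $\operatorname{gap}(x_u)+2\zeta+\gamma E[D_{u+1}\mid\mathcal F_u,x_u]$. Iterating up to $T$ gives

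$$
D_t\le E\Big[\sum_{j\ge0}\gamma^j\operatorname{gap}(x_{t+j})\,\Big|\,\mathcal F_t\Big]+2\zeta H+z_t,
$$

where each gap is evaluated when its pair is played.

For $g\ge0$ we have $ge^{-g/\lambda}\le\lambda(1-e^{-g/\lambda})$. So the expected gap at a step is at most $\lambda$ times the probability of an abort at that step. Each burst aborts at most once, so the expected discounted number of aborts is at most $1+\alpha H$. Thus

$$
D_t\le\lambda+\alpha H+2\zeta H+z_t. \tag{4}
$$

*Step 2: if $W$ is large, a burst can reach a raw pair.* Put

$$
\gamma'=\gamma(1-\alpha),\qquad W'=(W-H(4\zeta+\alpha))_+,\qquad F=e^{W'/\lambda}-1.
$$

During steps $t,\dots,T$, let $x$ be greedy for $Q^{j_*}$ at $s$, and write $g=\operatorname{gap}(x)$. We claim that

$$
F(s)\le e^{-g/\lambda}\cdot\begin{cases}\gamma'P_xF,&x\text{ mature},\\ e^{1/\lambda},&x\text{ raw}.\end{cases} \tag{5}
$$

We may assume $W'(s)>0$. If $x$ is mature, then

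$$
W(s)+g\le Q^+(x)-Q^-(x)+4\zeta\le\gamma P_xW+4\zeta\le\gamma'P_xW+4\zeta+\alpha.
$$

Hence $W'(s)+g\le\gamma'P_xW'$. Convexity gives $\gamma'P_xF\ge e^{(W'(s)+g)/\lambda}-1\ge e^{g/\lambda}F(s)$. If $x$ is raw, then $W(s)+g\le1-V^-(s)+V^0(s)\le1+\zeta$, so $W'(s)+g\le1$. This proves (5).

A burst of level $j_*$ plays $x$ with probability $e^{-g/\lambda}$, and escapes replacement at the next step with probability $1-\alpha$. Iterate (5), using $F\le e^{1/\lambda}$ if $\tau$ arrives first. Given that such a burst starts at step $t$, the expectation of $\gamma^{T-t}$ is then at least $e^{-1/\lambda}F(s_t)$. It starts with probability at least $\alpha/(j_*+2)^2$, and $F\ge W'/\lambda$. Therefore

$$
W'(s_t)\le\lambda e^{1/\lambda}(j_*+2)^2z_t/\alpha. \tag{6}
$$

*Step 3: conclusion.* We have $V^*(s_t)-\tilde V_t\le W(s_t)+D_t$. Also $\lambda+2\alpha H+6\zeta H\le\lambda+\epsilon^2/2\le\epsilon$. By (4) and (6), for all $t<\tau$,

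$$
V^*(s_t)-\tilde V_t\le\epsilon+\big(1+\lambda e^{1/\lambda}(j_*+2)^2/\alpha\big)z_t.
$$

Since $1/\lambda=1+1/\epsilon$, Lemma 7.1 with $\Gamma=N2^{j_*}+1$ finishes the proof. ∎

### Proof of Theorem 5.3

*Construction.* The states are $1,\dots,n$ and a waiting state $w$. The start state is $1$. Put $\gamma=1-\epsilon/n$ and $\Delta=(1-5\epsilon)/n$.

At state $j$, *quit* pays $(n+1-j)\Delta$ and leads to $w$. For $j<n$, *advance* pays $0$ and leads to $j+1$. Advancing at $n$ leads to $w$ and is called a *success*. A success pays $0$ in $M_0$. In $M_\sigma$ it pays a jackpot $(1-\epsilon)\sigma^2$ with probability $\sigma^{-2}$, and $0$ otherwise. At $w$, both actions pay $0$ and lead to state $1$ with probability $\epsilon(1-\gamma)$, staying at $w$ otherwise.

The variance claim is immediate. Since $V^*(w)\le\epsilon\max V^*$ and $\max V^*\le1-\epsilon+V^*(w)$, all values lie in $[0,1]$ and $V^*(w)\le\epsilon$. A *passage* runs from one visit to state $1$ to the next.

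*Successes are rare in $M_0$.* Here quitting is optimal and each advance loses at least $\Delta$. So $\ell_t=V^*(s_t)-\tilde V_t\ge0$ satisfies, at states $1,\dots,n$,

$$
\ell_t\ge E[\mathbf 1\{\text{advance}\}(\Delta+\gamma\ell_{t+1})\mid\mathcal F_t].
$$

Put $\epsilon'=\epsilon+\epsilon^2$ and $\chi=\gamma+\Delta/\epsilon'$. Call a step *cheap* if $\ell_t\le\epsilon'$. If step $t+1$ is cheap, then $\Delta+\gamma\ell_{t+1}\ge\chi\ell_{t+1}$. By backward induction on $j$, the conditional probability of succeeding from state $j$ in the current passage, using only cheap steps, is at most $\chi^{-(n-j)}\ell_t/\Delta$.

Write $\chi=1+z/n$. Then $1/\epsilon-7\le z\le1/\epsilon$, and $(n-1)\ln\chi\ge z-z^2/(2n)-z/n\ge1/\epsilon-8$. A passage thus succeeds using only cheap steps with probability at most

$$
p_0:=ne^{8-1/\epsilon}\le1/400.
$$

Consider the first $T=\lfloor\sigma^2/(200p_0)\rfloor$ passages. By Markov's inequality, with probability at least $0.9$, at most $\sigma^2/20$ of them succeed using only cheap steps. If the TCE is at most $\Gamma$, at most $\Gamma/\epsilon^2\le\sigma^2/20$ steps are not cheap. With probability at least $0.8$, there are therefore at most $\sigma^2/10$ successes.

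*Transfer to $M_\sigma$.* Couple the two runs until the first jackpot. The first $\lfloor\sigma^2/10\rfloor$ draws contain none with probability at least $0.9$. So with probability at least $0.7$, the first $T$ passages in $M_\sigma$ contain at most $\sigma^2/10\le(T+1)/20$ successes.

Let $y_i$ be the conditional success probability of passage $i$ in $M_\sigma$, given the history at its start. Since $T\ge1000$, Chebyshev's inequality for martingales shows that $\sum_{i\le T}y_i$ exceeds the number of successes by more than $T/20$ with probability at most $0.1$. Hence $\sum_{i\le T}y_i\le T/8$ with probability at least $0.6$.

In $M_\sigma$, $V^*(1)\ge\gamma^n(1-\epsilon)\ge1-2\epsilon$. The learner's value at the start of passage $i$ is at most $(1-5\epsilon)+4\epsilon y_i+\epsilon$. Its TCE is therefore at least $\sum_{i\le T}\epsilon(1-4y_i)\ge\epsilon T/2\ge c\epsilon^3e^{1/\epsilon}\sigma^2$. ∎

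## 8 Appendix B: Analysis with a given scale

We first develop the lemmas behind Theorem 5.6. Until its proof is complete we work in units where $B=1$, so true values lie in $[0,1/2]$.

Let $\mathcal D=\{\eta,2\eta,4\eta,\dots,4\}$. Note that $L+1\le\iota$, $|\mathcal D|\le\iota$ and $1\le K\le\iota/6$. The function $\operatorname{cap}$ is increasing and 1-Lipschitz. Also $y-\operatorname{cap}(y)\ge0$, and this difference is at most $\eta$ for $y\le1/2$.

A *bucket* is one list $u_\ell(x)$ between consecutive emptyings. Its *functions* are $X_{i_\ell}$ and, if $\ell<L$, $X_{i_\ell}-X_{i_{\ell+1}}$. Both take values in $[0,e]$ and are fixed when the bucket opens. Put $\kappa_n=2\iota k_m/(n+1)$.

**Lemma 8.1.** With probability at least $1-\delta/2$, the following holds for every bucket $u$ of every pair $x$, at every size $n$, for each of its functions $Y$ and every $b_0\in\mathcal D$. Writing $P=P_x$,

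$$
0\le PY-G(Y,u)\le\kappa_nPY+\sqrt{\kappa_n\operatorname{Var}(Y\wedge b_0)}+\sum_{b\in\mathcal D,\,b\ge b_0}\sqrt{\kappa_n\,b\,P(Y-b)_+}. \tag{7}
$$

*Proof.* Condition on the history when the bucket opens. Its samples form an initial segment of an i.i.d. sequence. At each size, the left inequality fails with probability at most $e^{-\iota}$, by Section 3.

For bounded $\psi\ge0$ we have $P\psi-\psi\le P\psi$. So for a group $g$, the one-sided Bernstein inequality gives, except with probability $e^{-\iota}$,

$$
(|g|+1)P\psi-\sum_g\psi\le\sqrt{2|g|\iota\operatorname{Var}\psi}+2\iota P\psi.
$$

Apply this to each term of $Y=Y\wedge b_0+\sum_{b\ge b_0}\big((Y-b)_+\wedge b\big)$. Since $|g|+1\ge(n+1)/k_m$, this yields (7).

The counter never exceeds $N/\eta$, so there are at most $4N^2/\eta$ buckets. Each has at most two functions and $k$ positive sizes. A new sample changes one group, so each size adds at most $1+2|\mathcal D|\le1/\eta$ events per function. The total failure probability is at most $104\,\iota e^{-\iota}N^2\eta^{-4}\le\delta/2$. ∎

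Let $\tau$ be the first $t$ such that samples collected before step $t$ violate (7). Define

$$
\mathcal TV(x)=-\ln P_xe^{-\bar r-\gamma V(s')}.
$$

The map sending $V$ to $s\mapsto\max\{0,\max_a\operatorname{cap}(\mathcal TV(s,a))\}$ is a monotone $\gamma$-contraction of $[0,1]^S$. Call its fixed point $V^\circ$. At step $t$, with counter $i$ and greedy pair $x_t$, put $\operatorname{err}_t=P_{x_t}X_i-\hat X(x_t)$.

**Lemma 8.2.** Every $V_i$ in use before $\tau$ satisfies $V_i(s)\ge\operatorname{cap}(\mathcal TV_i(s,a))$ for all $(s,a)$, and $V_i\ge V^\circ$. If $t<\tau$ and $V_i(s_t)>0$, then

$$
V_i(s_t)-\operatorname{cap}(\mathcal TV_i(x_t))\le\eta+45\operatorname{err}_t.
$$

*Proof.* By (7) and telescoping, $\hat X(x)\le P_xX_i$. So an entry written at counter value $i'\le i$ is at least $\operatorname{cap}(\mathcal TV_{i'}(x))\ge\operatorname{cap}(\mathcal TV_i(x))$. The initial entry $1$ also has this lower bound. Iterating the monotone contraction gives $V_i\ge V^\circ$.

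Emptying lists sets some terms of (3) to zero and leaves the others unchanged. Thus $\hat X(x)$ increases only when $x$ is sampled, and $Q(x)$ is then updated. Hence $Q(x)>0$ always implies $Q(x)\le\operatorname{cap}(-\ln\hat X(x))+\eta$.

If $\hat X(x_t)\ge P_{x_t}X_i/2$, the quantity to be bounded is at most $\eta+2e^2\operatorname{err}_t$. Otherwise $\operatorname{err}_t\ge e^{-2}/2$, while that quantity is at most $1-\operatorname{cap}(-1)\le3$. ∎

The next lemma compares $V^\circ$ with every policy.

**Lemma 8.3.** For every deterministic stationary $\pi$, $V^\circ\ge V^\pi-20R_1^\pi-3\eta H$.

*Proof.* Fix $s$, and take expectations under $P_{s,\pi(s)}$. Let $\xi=r+\gamma V^\pi(s')-V^\pi(s)$, and define $\bar\xi$ likewise with $\bar r$. Put $\omega(s)=E\min\{\xi^2,|\xi|\}$.

We have $E\xi=0$ and $|\xi-r|\le1/2$. Hence $|\bar\xi|\le\min\{|\xi|,3/2\}$ and $-E\bar\xi\le E(\xi-1/2)_+\le\omega(s)$. Since $e^{-2z}\le1-2z+8z^2$ for $|z|\le3/2$, we get $Ee^{-2\bar\xi}\le1+14\omega(s)$.

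Let $\Delta=(V^\pi-V^\circ)_+\le1/2$ and $F=e^{2\Delta}-1$. From $\operatorname{cap}(y)\ge\min\{y,1/2\}-\eta$,

$$
\Delta(s)-\eta\le\max\{0,\ln Ee^{-\bar\xi+\gamma\Delta(s')}\}.
$$

Cauchy–Schwarz and $e^{2\gamma\Delta}\le1+\gamma F$ give $e^{2(\Delta(s)-\eta)}\le(1+14\omega(s))(1+\gamma EF(s'))$. As $1+F\le e$, it follows that

$$
F(s)\le2e\eta+14e\,\omega(s)+\gamma EF(s').
$$

Iterate this inequality and use $\Delta\le F/2$. ∎

We now build a potential whose concavity pays for the estimation errors.

**Definition 8.4.** Put $\theta=\iota^{-3}$, $f(z)=1-e^{-Kz}$, $g(z)=e^z-1$, and

$$
\Phi(a,b)=a\ln\frac{a+b}{a}+b\ln\frac{a+b}{b}.
$$

For $d\in[0,1]^L$ and $w\in[0,e-1]$, let

$$
\phi(d,w)=\theta\Big[\Phi(2,w+\eta)+\sum_{\ell=1}^L\Phi(d_\ell+\eta,w+\eta)\Big]-\frac w4.
$$

Before $\tau$, set $Z_\ell=V_{i_\ell}-V_i$ and $W=V_i-V^\circ$. With $f$ applied coordinatewise, define

$$
\phi_s=\phi\big(f(Z(s)),g(W(s))\big),\qquad \Psi_i(s)=V_i(s)-\tfrac12\ln(1+\phi_s).
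$$

The function $\Phi$ is concave, being the perspective of binary entropy. On $[\eta,2]^2$ its partial derivatives lie in $[0,K]$, and $\Phi(a,b)\le2Kb$. Also $\theta(L+1)K^2\le1/36$. It follows that:

- $\phi$ is concave, $\phi(0,0)\ge0$, and $-1/2\le\phi\le\eta$.
- Its slopes lie in $[0,\theta K]$ in each $d_\ell$, and in $[-1/4,0]$ in $w$.
- $V^\circ-\eta\le\Psi_i\le2$. If $V_i(s)=0$, then $W(s)=0$ and $\Psi_i(s)\le0$.
- $\Psi_i(s)$ is 2-Lipschitz in $(V_{i_0}(s),\dots,V_{i_L}(s))$ for the $\ell_1$ norm.

For the next two lemmas, fix $t<\tau$ and write $s=s_t$, $x=x_t$ and $P=P_x$. Let $\tilde E$ be expectation under the law $\tilde P$ with density $X_i/PX_i$. Put

$$
d'_\ell=f(\gamma Z_\ell(s')),\qquad w'=g(\gamma W(s')),\qquad y=\mathcal TV_i(x),\qquad \zeta=V_i(s)-\operatorname{cap}(y)\ge0.
$$

Define the risk premium and the Jensen gap by

$$
\rho=P(\bar r+\gamma V_i)-y=\mathrm{KL}(P\|\tilde P),\qquad \theta\Lambda=\phi(\tilde Ed',\tilde Ew')-\tilde E\phi(d',w').
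$$

**Lemma 8.5.** $\Psi_i(s)\le P(\bar r+\gamma\Psi_i)+2\zeta-\frac\theta4(\rho+\Lambda)$.

*Proof.* Put $p=y-\operatorname{cap}(y)\ge0$. For a level $\ell$, let $z=\mathcal TV_{i_\ell}(x)-y=-\ln\tilde Ee^{-\gamma Z_\ell(s')}\ge0$. Direct calculation, followed by Jensen's inequality with $K\ge1$, gives

$$
f\big(\operatorname{cap}(y+z)-\operatorname{cap}(y)\big)=e^{-Kp}f(z)\ge\tilde Ed'_\ell-Kp.
$$

By Lemma 8.2, $Z_\ell(s)\ge\operatorname{cap}(y+z)-\operatorname{cap}(y)-\zeta$. Thus $f(Z_\ell(s))\ge\tilde Ed'_\ell-K(p+\zeta)$.

Similarly, $W(s)\le\zeta+y-\mathcal TV^\circ(x)=\zeta+\ln\tilde Ee^{\gamma W(s')}$. Thus $g(W(s))\le\tilde Ew'+e\zeta$.

The slope bounds now give $\phi_s\ge\phi(\tilde Ed',\tilde Ew')-p/2-\zeta$. The logarithm has slope in $[1/2,2]$ on $[1/2,2]$, so

$$
\ln(1+\phi_s)\ge\ln\tilde E[1+\phi(d',w')]+\theta\Lambda/2-p-2\zeta.
$$

We have $f(\gamma z)\ge\gamma f(z)$ and $g(\gamma z)\le\gamma g(z)$. Monotonicity, concavity and $\phi(0,0)\ge0$ therefore give $\phi(d',w')\ge\gamma\phi_{s'}$. Changing measure to $P$ and applying Jensen's inequality,

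$$
\ln\tilde E[1+\phi(d',w')]\ge P\ln(1+\gamma\phi_{s'})-\rho\ge\gamma P\ln(1+\phi_{s'})-\rho.
$$

Finally, $V_i(s)=P(\bar r+\gamma V_i)-\rho-p+\zeta$. Combining these relations gives

$$
\Psi_i(s)\le P(\bar r+\gamma\Psi_i)+2\zeta-\rho/2-p/2-\theta\Lambda/4. \qquad∎
$$

Write $D_\ell=X_i-X_{i_\ell}\ge0$ and $h(Y)=\operatorname{Var}_P\sqrt Y$. Put $m_i=\eta+P(X^\circ-X_i)$, where $X^\circ=e^{-\bar r-\gamma V^\circ(s')}$. Call level $\ell$ *fresh* if $PD_\ell\le m_i/(8K)$. Level $0$ is always fresh, since $D_0=0$. Define

$$
\bar h_t=\eta+h(X_i)+\max_{\ell\text{ fresh}}h(D_\ell).
$$

**Lemma 8.6.** $\bar h_t\lesssim K(\rho+\Lambda+\eta)$.

*Proof.* We use $\mathrm{KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2$. Applied to $\rho$, it gives $h(X_i)\le e\rho$.

Let $a,b$ be positive random variables with $\tilde P$-means $\bar a,\bar b$. Write $\tilde P_a$ for the law with density $a/\bar a$ with respect to $\tilde P$. Then

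$$
\begin{aligned}
\Phi(\bar a,\bar b)-\tilde E\Phi(a,b)&=\bar a\,\mathrm{KL}(\tilde P_a\|\tilde P_{a+b})+\bar b\,\mathrm{KL}(\tilde P_b\|\tilde P_{a+b})\\
&\ge\tfrac12\min\{\bar a,\bar b\}\,\tilde E\Big(\sqrt{a/\bar a}-\sqrt{b/\bar b}\Big)^2.
\end{aligned}\tag{8}
$$

Fix a fresh $\ell\ge1$ and put $U=D_\ell/X_i\in[0,1]$. Then $d'_\ell=1-(1-U)^K\le KU$. Moreover $\tilde EU=PD_\ell/PX_i$ and $\tilde Ew'=(m_i-\eta)/PX_i$. Freshness gives

$$
\tilde Ed'_\ell\le\eta+\tilde Ew'/8\le1/2.
$$

Take $a=d'_\ell+\eta$ and $b=w'+\eta$, so that $\bar a\le2\bar b$ and $\bar b\le2$. Apply (8) to $(a,b)$ and to $(2,b)$. The triangle inequality gives $\tilde E(\sqrt a-\sqrt{\bar a})^2\le8\Lambda$. Hence $\operatorname{Var}_{\tilde P}\sqrt{d'_\ell}\le16\Lambda+2\eta$.

Now $U=\chi(d'_\ell)$, where $\chi(d)=1-(1-d)^{1/K}$. This function is convex and increasing, with $d/K\le\chi(d)\le1$. Its chords from any $d_0\le1/2$ have slope at most $2$. Therefore

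$$
\big|\sqrt{\chi(d)}-\sqrt{\chi(d_0)}\big|\le2\sqrt K\,\big|\sqrt d-\sqrt{d_0}\big|.
$$

Take $d_0=(\tilde E\sqrt{d'_\ell})^2$. Since $dP/d\tilde P\le e^3$, we get $h(U)\lesssim K(\Lambda+\eta)$. Both factors of $\sqrt{D_\ell}=\sqrt{X_i}\sqrt U$ are bounded, so $h(D_\ell)\lesssim h(X_i)+h(U)$. ∎

It remains to bound the estimation error in excess of a small multiple of $\bar h_t$. The argument is pathwise.

**Lemma 8.7.** For every pair $x$ and every $\nu\in(0,1]$,

$$
\sum_{t<\tau:\,x_t=x}\big(\operatorname{err}_t-\nu\bar h_t-C\iota^2\eta\big)_+\lesssim\iota^{10}/\nu.
$$

*Proof.* Write $P=P_x$. Extend the sequence of functions $X_i$ used before $\tau$ to all $0\le i<2^L$ by repeating its last member.

*Blocks.* A level-$\ell$ block is a set $J=\{a,\dots,a'\}$ of $2^\ell$ consecutive counter values with $2^\ell\mid a$. Put $\mu(J)=P(X_{a'}-X_a)=m_a-m_{a'}$. At each level, $\sum_J\mu(J)\le e$.

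Call $J$ *calm* if $\mu(J)\le m_{a'}/(8K)$. For $b\in\mathcal D$, call it *$b$-calm* if in addition $\mu(J)\le b/4$. Singletons have both properties, and both pass to sub-blocks.

The sequence $m_i\in[\eta,3]$ is nonincreasing, and it falls by a factor exceeding $1+1/(8K)$ across any block that is not calm. So each level has $O(\iota^2)$ blocks that are not calm, and $O(\iota^2+1/b)$ that are not $b$-calm. A maximal block with either property is the root or a child of a block without it. Thus there are $O(\iota^3)$ maximal calm blocks and $O(\iota^3+\iota/b)$ maximal $b$-calm blocks.

At a visit to $x$, let $\ell_*$ be the level of the maximal calm block containing $i$. All levels up to $\ell_*$ are fresh. Choosing $\ell=\ell_*$ in (3) bounds $\operatorname{err}_t$ by a sum of at most $\iota$ bucket errors $PY-G(Y,u)$. By (7) with $b_0=4$, each full bucket contributes $O(\iota\eta)$. The term $C\iota^2\eta$ covers these.

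We assign each bucket used in these sums a weight $\omega$, constant over its lifetime, such that at size $n$ its error is

$$
\lesssim\kappa_n\omega+\sqrt{\iota\kappa_n\omega\bar h_t}. \tag{9}
$$

*The top bucket.* Here $Y=X_i-D_{\ell_*}$. Both terms are bounded, so $\operatorname{Var}Y\lesssim h(X_i)+h(D_{\ell_*})\le\bar h_t$. By (7) with $b_0=4$, (9) holds with $\omega=1$. These weights sum to $O(\iota^3)$.

*An increment bucket.* Let $j<\ell_*$, let $I$ be the level-$j$ block containing $i$, and let $J$ be its parent. The bucket's function is $Y_I=X_{i_j}-X_{i_{j+1}}=D_{j+1}-D_j$, and $PY_I\le\mu(J)$. Let $b_0$ be the least element of $\mathcal D$ with $b_0\ge4\mu(J)$, which exists because $J$ is calm. We first show that

$$
\operatorname{Var}(Y_I\wedge b_0)\lesssim\mu(J)\bar h_t. \tag{10}
$$

If $b_0=\eta$, the variance is at most $\eta PY_I$, which suffices. Otherwise $b_0\le8\mu(J)$. For $z\ge0$ and $0\le z_0\le b_0$, considering $z\le4b_0$ and $z>4b_0$ separately gives

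$$
\min\{b_0,|z-z_0|\}\le3\sqrt{b_0}\,|\sqrt z-\sqrt{z_0}|.
$$

Apply this to $z=D_\ell$ and $z_0=(P\sqrt{D_\ell})^2\le\mu(J)$, for $\ell=j,j+1$. Since $Y_I\wedge b_0=\operatorname{clip}_{[0,b_0]}(D_{j+1}-D_j)$, its variance is at most $18b_0(h(D_j)+h(D_{j+1}))$. This proves (10).

For each $b\ge b_0$, let $J^b\supseteq J$ be the maximal $b$-calm block, and let $\ell_b\le\ell_*$ be its level. Put

$$
q_b(I)=P(Y_I-b)_+,\qquad \Sigma_b(I)=\eta+\sum_{I'}q_b(I'),
$$

where $I'$ ranges over the level-$j$ blocks of $J^b$ up to and including $I$.

The nonzero functions $Y_{I'}$ are increments of $X$ over disjoint counter intervals between the start of $J^b$ and $i$. Hence $\sum_{I'}(Y_{I'}-b)_+\le(D_{\ell_b}-b)_+$. Since $PD_{\ell_b}\le b/4$, the right side is at most $4(\sqrt{D_{\ell_b}}-P\sqrt{D_{\ell_b}})^2$. Therefore $\Sigma_b(I)\le4\bar h_t$.

By (7), (10) and Cauchy–Schwarz over $b$, inequality (9) holds with

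$$
\omega=\mu(J)+\sum_{b\ge b_0}\frac{b\,q_b(I)}{\Sigma_b(I)}.
$$

Within one maximal $b$-calm block and at one level $j$, we have $\sum_Iq_b(I)/\Sigma_b(I)\le\ln(3/\eta)\le\iota$. The weights at level $j$ thus sum to $O\big(1+\iota\sum_bb(\iota^3+\iota/b)\big)=O(\iota^4)$. Over all levels, the total weight is $O(\iota^5)$.

*Summation.* By AM–GM, the error in (9) is at most $\nu\bar h_t/\iota+C\iota^2\kappa_n\omega/\nu$. Each size $n<k$ occurs at most once among the visits during a bucket's lifetime, and $\sum_{n<k}\kappa_n\lesssim\iota^3$. The total excess is $O(\iota^2\cdot\iota^3\cdot\iota^5/\nu)$. ∎

### Proof of Lemma 5.5

For each list, store only its size and the group sums of its two functions. Stamp it with $i_\ell$, and treat an outdated stamp as an empty list.

Snapshots are handled similarly. Just before $V(s)$ first changes within a level-$\ell$ block, save its old value with stamp $i_\ell$. An outdated stamp means that $V_{i_\ell}(s)$ equals the current value. A step then touches $O(Lk_m)$ numbers and one row of $Q$. ∎

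### Proof of Theorem 5.6

Write $\Psi^t$ for the potential at step $t$. By Lemmas 8.2, 8.5 and 8.6, there is $\nu=c\iota^{-4}$ such that, whenever $t<\tau$ and $V_i(s_t)>0$,

$$
\Psi^t(s_t)\le P_{x_t}(r+\gamma\Psi^t)+\beta_1+3\eta+90(\operatorname{err}_t-\nu\bar h_t). \tag{11}
$$

Here we used $P_x(\bar r-r)\le\beta_1$. Set $c_t=0$ for $t\ge\tau$. For $t<\tau$, set

$$
c_t=90\big(\operatorname{err}_t-\nu\bar h_t-C\iota^2\eta\big)_++\begin{cases}|\Psi^{t+1}(s_{t+1})-\Psi^t(s_{t+1})|,&t+1<\tau,\\2,&t+1=\tau.\end{cases}
$$

Each snapshot value $V_{i_\ell}(s)$ decreases over time within $[0,1]$. The changes of potential therefore sum to at most $2(L+1)|S|$. With Lemma 8.7, this gives $\sum_tc_t\le C\iota^{14}N$ on every path.

Let $\Delta_t=(\Psi^t(s_t)-\tilde V_t)_+$ for $t<\tau$, and $\Delta_t=0$ afterwards. Then $\Delta_t\le2$, and $\Delta_t=0$ if $V_i(s_t)=0$. Together with (11), this shows that for every $t$,

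$$
\Delta_t\le\beta_1+C\iota^2\eta+E[c_t+\gamma\Delta_{t+1}\mid\mathcal F_t].
$$

Iterating gives $\Delta_t\le H(\beta_1+C\iota^2\eta)+z_t$, with $z_t$ as in Lemma 7.1. With probability at least $1-\delta$, both $\tau=\infty$ and $\sum_tz_t\le C\iota^{15}NH$. On this event, $V^\circ(s_t)-\tilde V_t\le\eta+\Delta_t$ for all $t$. Apply Lemma 8.3, restore the units, and take $\epsilon_e(t)=Bz_t$. ∎

### Proof of Corollary 5.7

Choose the largest admissible $\eta$ with $C\iota^2\eta BH\le\epsilon/3$. Then $\iota$ is logarithmic in the parameters.

(a) Let $P^\pi$ be the transition matrix of $\pi$, and put $w(s)=E^\pi_s\xi_0^2$. The vector of return variances is $(I-\gamma^2P^\pi)^{-1}w$. The matrix

$$
(I-\gamma P^\pi)^{-1}(I-\gamma^2P^\pi)=I+\gamma(1-\gamma)P^\pi(I-\gamma P^\pi)^{-1}
$$

has $\ell_\infty$ operator norm at most $2$. Hence $R_B^\pi\le2v/B$. Also $\beta_B=0$. Take $B=2Q_{\max}+120v/\epsilon$.

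(b) Since $\min\{z^2/B,|z|\}\le|z|^pB^{1-p}$, an optimal policy has $R_B^\pi\le H\sigma^pB^{1-p}$. At any pair $x$, the variable $\xi=r+\gamma V^*(s')-Q^*(x)$ satisfies $(-r-B)_+\le(|\xi|-B/2)_+$. Hence $\beta_B\le2\sigma^pB^{1-p}$. Take $B=2Q_{\max}+(44H\sigma^p/\epsilon)^{1/(p-1)}$. ∎

### Proof of Theorem 5.8

Let the states form a deterministic cycle that does not depend on the actions. Each state has one good action, chosen independently and uniformly. Put $\Delta=28\epsilon/H$, $b=\max\{Q_{\max},v/(28\epsilon)\}$ and $q=\Delta/b$.

- If $b>Q_{\max}$, good actions pay $b$ with probability $q$ and $0$ otherwise. Bad actions pay $0$. The optimal return variance is at most $Hb\Delta=v$.
- If $b=Q_{\max}$, good actions pay $\Delta$. Bad actions pay $\Delta-b$ with probability $q$ and $\Delta$ otherwise. The optimal return variance is $0$.

In both cases values lie in $[0,28\epsilon]$, a bad action loses $\Delta$, and the good and bad reward laws are at total variation distance $q$.

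Fix a step $u$. Compare with the MDP in which all actions at $s_u$ are bad. The run in that MDP is independent of which action at $s_u$ was designated good. It plays that action at most $u/N$ times in expectation before step $u$. By coupling, the true run plays a good action at step $u$ with probability at most $1/|A|+qu/N$. This is at most $3/4$ when $u\le N/(4q)$.

Put $T=\lfloor N/(8q)\rfloor$. Since $b\ge224\epsilon$ and $N\ge2$, we have $T\ge H$. For $t<T$,

$$
E[V^*(s_t)-\tilde V_t]\ge\frac\Delta4\sum_{j<T}\gamma^j\ge7\epsilon(1-1/e)\ge4\epsilon.
$$

The average loss over these $T$ steps is always at most $28\epsilon$, so it is at least $2\epsilon$ with probability at least $1/14$. The same holds for some fixed choice of good actions. On that event the TCE is at least $\epsilon T\ge cNHb$, which proves the theorem. ∎
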